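\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Three axes suffice: reshaping the balloon for robust private mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The balloon mean averages data clipped to a Mahalanobis ball, and its error bound under adversarial contamination carries a factor $\sqrt d$. We ask how many axes of the ball must be shortened before the clipped data have bounded covariance, the standard certificate of dimension-free error. The answer is three, however large the dimension. With zero, one and two axes, the best possible covariance bounds have order $d$, $\sqrt d$ and $\log d$. With $k\ge3$ axes, the outliers contribute at most $k/(k-2)$ times what they can in dimension one, and this constant is sharp. If points are discarded rather than clipped, a single two-dimensional projection suffices with no loss at all, which extends Ball's complex plank theorem. A random walk finds the three axes in expected polynomial time, and the resulting clipped mean has the minimax rate for heavy-tailed, contaminated data. The axes can also be released under pure differential privacy from a sample of size nearly linear in $d$.
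\end{abstract}

\section{Introduction}
Many differentially private mean estimators clip the data to a ball and add noise to the average \citep{Biswas2020,Huang2021}. The \emph{balloon mean} of \citet{Ramsay2026} does so repeatedly, each time moving the ball to the latest estimate and inflating it until it holds most of the data. When a fraction $\eta$ of the sample is corrupted, its error bound contains the term $\sqrt{d\eta}$, whereas $\sqrt\eta$ is achievable. Ramsay attributes the gap to outliers that line up in one direction while staying inside the balloon, and proposes adding a filtering step.

That algorithm adapts the center and the size of the balloon, but never its shape. Outliers that line up in one direction could be clipped by shortening, or \emph{pinching}, the corresponding axis. This suggests a question.
\begin{quote}
How many axes must be pinched so that the balloon still holds all but $O(\eta)$ of the data, and the clipped data have bounded variance in every direction?
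\end{quote}
These two properties together force the clipped mean to have error $O(\sqrt\eta)$. An adversary can inflate the variance in many directions and at many scales, so one might expect the answer to grow with $d$. It does not. For a population with identity covariance, the worst-case order of the largest clipped variance, under the best choice of axes, is as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Number of pinched axes & $0$ & $1$ & $2$ & $3$ or more\\
\midrule
Largest clipped variance & $d$ & $\sqrt d$ & $\log d$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}
The principle that a small covariance certifies an accurate mean goes back to \citet{Diakonikolas2016} and \citet{Lai2016}. We use it in the stability form of \citet{DKP2020}. Existing procedures reach the certificate through many cuts. The basic filter, like the earlier outlier removal of \citet{Dunagan2004}, cuts along a new direction in each round. The filters of \citet{Dong2019} and \citet{DKPP2022} use sketched quadratic scores, and so depend on polylogarithmically many linear functionals of an observation. We know of no earlier bound independent of $d$ and $n$. We reduce the number to two for trimming and three for clipping, and show that both are minimal. \citet{Lugosi2021} trim separately in every direction, whereas we trim once. Projection pursuit has long been used to look for outliers \citep{Pena2001}, but to our knowledge without a guarantee that one projection is enough.

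Our proof shows that every local maximum of a certain index over $d\times k$ matrices is a solution. Results of this type are known for objectives in $n$ observation weights \citep{Cheng2020,Zhu2022}; see also \citet{Oliveira2026}. Averaging a second-order condition over the columns of a thin matrix is familiar from low-rank semidefinite programming \citep{Burer2003,Mei2017}. The closest geometric result is the complex plank theorem of \citet{Ball2001}. Our index for trimming is a smoothed version of the logarithm of the product that \citet{Ortega2024} maximizes to prove that theorem.

Robust private mean estimation from $\widetilde O(d)$ observations is possible in exponential time \citep{Liu2021} and, through sum-of-squares, in polynomial time \citep{Hopkins2022}. \citet{Chen2026} obtain privacy costs linear in $d$ for related problems by sampling sketches of matrices. We do not claim the error rates below as new. What is new is that one ellipsoid with three pinched axes attains them, and that this ellipsoid can itself be published.

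\subsection{Contributions}
\begin{itemize}
\item We determine what clipping with $k$ pinched axes can achieve, for every $k$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We show that trimming in one planar projection controls all directions as well as trimming does on the real line (Theorem~\ref{thm:trim}).
\item We give a polynomial time balloon mean with three pinched axes and dimension-free contamination error (Theorem~\ref{thm:mean}), together with private versions of it (Theorem~\ref{thm:private}).
\end{itemize}

\section{Background}
\subsection{Problem}
As in \citet{Ramsay2026}, the covariance $\Sigma$, or an upper bound on it, is known. We whiten the data, so that $\Sigma=I$ and the Euclidean norm $|\cdot|$ is the Mahalanobis norm. We do not assume ellipticity. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $C$ denotes a sufficiently large universal constant.

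For an ellipsoid $\{x:N(x-c)\le1\}$, where $N(y)=(y^\top Ay)^{1/2}$, clipping means projection in the norm $N$:
\[
\Proj(x)=c+\frac{x-c}{\max\{1,N(x-c)\}}.
\]
Let $\mathcal U_k=\{U\in\re^{d\times k}:\|U\|_F\le1\}$, and let $\Pi(U)=U/\max\{1,\|U\|_F\}$ be the projection onto $\mathcal U_k$.

\begin{definition}
For $c\in\re^d$, $t>0$ and $U\in\mathcal U_k$, the \emph{pinched balloon} is
\[
B(c,t,U)=\big\{x:\ |x-c|^2/d+|U^\top(x-c)|^2\le t^2\big\}.
\]
For a probability measure $P$, its \emph{clipped second moment} is
\[
S(c,t,U)=\int(\Proj(x)-c)(\Proj(x)-c)^\top\,dP(x).
\]
\end{definition}
This is a ball of radius $t\sqrt d$ with at most $k$ axes shortened. For a dataset, $P$ is the empirical measure. Our geometric results need only the following assumption.

\begin{condition}\label{cond:split}
We have $P=P_0+P_1$ for nonnegative measures with $\int(x-c)(x-c)^\top dP_0\preceq\kappa I$ and $P_1(\re^d)\le\epsilon$.
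\end{condition}

For estimation we use the usual stability assumption on the observed points $x_1,\dots,x_n$. Its parameters are $\epsilon\ge1/n$ and $b\ge1$.

\begin{condition}\label{cond:stable}
There is a set $G$ of at least $(1-\epsilon)n$ indices such that every $G'\subseteq G$ with $|G'|\ge(1-3\epsilon)n$ satisfies
\[
\Big|\frac1n\sum_{i\in G'}(x_i-\mu)\Big|\le\epsilon b,
\qquad
\Big\|\frac1n\sum_{i\in G'}(x_i-\mu)(x_i-\mu)^\top-I\Big\|\le\epsilon b^2.
\]
\end{condition}

An \emph{$\eta$-contaminated sample} is an i.i.d.\ sample in which an adversary, having seen it, replaces at most $\eta n$ points. Suppose the population has mean $\mu$ and covariance at most $I$. Then Condition~\ref{cond:stable} holds with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:heavy}
\epsilon\ge\eta+C\,\frac{d+\log(2/\delta)}n,\qquad b=C\epsilon^{-1/2};
\end{equation}
see Lemma~\ref{lem:sample}. For the population $\mathcal N(\mu,I)$ and small $\epsilon\ge\eta$, it holds with the same probability and $b\asymp\sqrt{\log(1/\epsilon)}$, once $n\ge C(d+\log(1/\delta))/\epsilon^2$ \citep[see][]{DKP2020}.

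\subsection{Differential privacy}
Two datasets are adjacent if they differ in one point. A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for each $q>1$, the R\'enyi divergence of order $q$ between its output laws on adjacent datasets is at most $q\rho$. It is \emph{purely private with parameter $a$} if the log likelihood ratio of these laws is at most $a$. We use four standard facts \citep{McSherry2007,Bun2016}.
\begin{itemize}
\item The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
\item Adding $\mathcal N(0,\Delta^2I/(2\rho))$ to a statistic of Euclidean sensitivity $\Delta$ is $\rho$-zCDP.
\item If one point changes a score $J$ by at most $\Delta$, then sampling from the density proportional to $e^{\beta J}$ is purely private with parameter $2\beta\Delta$.
\item Pure privacy with parameter $a$ implies $(a^2/2)$-zCDP.
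\end{itemize}

\section{Algorithm description}\label{sec:alg}
The \emph{pinched balloon mean}, Algorithm~\ref{alg}, alternates between a pinching step and a mean step. It starts from a guess $\tilde\mu_0$ and halves the size of the balloon at each iteration. In the pinching step, the matrix $U$ performs a random walk. While the clipped second moment is too large, we add random multiples of its leading eigenvector to the three columns of $U$.

\begin{algorithm}[ht]
\caption{PinchedBalloonMean}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $x_1,\dots,x_n$, center $\tilde\mu_0$, parameters $\epsilon,b$, iterations $M$
\FOR{$m=1,\dots,M$}
\STATE $c\gets\tilde\mu_{m-1}$, \ $t\gets t_m=5b\,2^{M-m}$, \ $\gamma\gets\epsilon t^2/(1+5\epsilon t^2)$, \ $U\gets0\in\re^{d\times3}$
\WHILE{$\|S(c,t,U)\|>1+6\epsilon t^2$}
\STATE $v\gets$ a leading unit eigenvector of $S(c,t,U)$
\STATE $\theta\gets$ a uniformly random unit vector in $\re^3$
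\STATE $U\gets\Pi\big(U+\gamma\, v\theta^\top/(4\sqrt d)\big)$
\ENDWHILE
\STATE $\tilde\mu_m\gets$ the average of the data clipped to $B(c,t,U)$
\ENDFOR
\RETURN $\tilde\mu_M$
\end{algorithmic}
\end{algorithm}

The walk climbs, on average, a projection pursuit index, which we now define. A \emph{weight} is a nonincreasing, right-continuous function $w:[0,\infty)\to[0,1]$ that equals one on $[0,1)$. Given a weight and $k\ge1$, put
\begin{equation}\label{eq:H}
\phi(r)=k\,r^{2-k}\int_0^r s^{k-1}w(s)\,ds,
\qquad
H(u)=\int_0^{|u|}\frac{\phi(r)}r\,dr\quad(u\in\re^k),
\end{equation}
with $\phi(0)=0$. The function $H$ is the radial solution of Poisson's equation $\Delta H(u)=k\,w(|u|)$. For a random vector $Z$ and $\lambda\ge0$, define
\begin{equation}\label{eq:J}
J(U)=\E H(U^\top Z)-\frac\lambda2\|U\|_F^2,
\qquad
W(U)=\E\big[w(|U^\top Z|)ZZ^\top\big].
\end{equation}
For balloons with center $c$ and size $t$, we take
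\begin{equation}\label{eq:Z}
Z=Y\min\{1,\sqrt d/|Y|\},\qquad Y=(X-c)/t,\quad X\sim P.
\end{equation}

To make Algorithm~\ref{alg} private, give each of its $2M$ steps the budget $\rho/(2M)$. The average in line 8 has sensitivity $2t\sqrt d/n$ and is released with Gaussian noise. For a failure probability $\delta$, set $\alpha=\delta/(3M)$ and $p=\lceil\log_2(d/\alpha)\rceil$, and replace lines 3--7 by one of the following.
\begin{itemize}
\item[(E)] Draw $U\in\re^{d\times3}$ from the density proportional to $e^{\beta J(U)}$ and return $\Pi(U)$. Here $\beta=p^2d/\epsilon$, $\lambda=51\epsilon$ and $w(r)=\min\{1,r^{-2},d\,r^{-4}\}$.
\item[(G)] Run the walk with $\gamma=1$ for at most $T=2p\lceil128d\log(ed)\rceil+1$ passes. In each pass, use $S$ plus symmetric Gaussian noise, with budget $\rho/(2MT)$, in place of $S$. Stop when its largest eigenvalue is at most $13\epsilon t^2$.
\end{itemize}

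\section{Theory}
We first answer the geometric question and then turn to estimation. All proofs are in Appendix~\ref{app}. Let
\[
\Gamma_0=d,\qquad\Gamma_1=2\sqrt d-1,\qquad\Gamma_2=1+\log d,\qquad\Gamma_k=\frac k{k-2}\quad(k\ge3).
\]

\begin{theorem}\label{thm:upper}
Suppose that Condition~\ref{cond:split} holds. For every $k\ge0$ and $t>0$, there is $U\in\mathcal U_k$ such that
\[
P\big(B(c,t,U)\big)\ge1-\epsilon-\frac{2\kappa}{t^2}
\qquad\text{and}\qquad
S(c,t,U)\preceq(\kappa+\Gamma_k\,\epsilon t^2)\,I.
\]
\end{theorem}

For $k=3$ and $t^2=\kappa/\epsilon$, the balloon misses at most $3\epsilon$ of the data, and the clipped covariance is at most $4\kappa I$. The next result shows that the values $\Gamma_k$ are the right ones. Part (a) allows any center and any lengths for the axes.

\begin{theorem}\label{thm:lower}
\textup{(a)} Let $d\ge4$, $K\ge1$ and $0<\epsilon\le1/(32K)$. There is a distribution $P=(1-\epsilon)\nu+\epsilon Q$, with $\nu$ spherically symmetric and of covariance $I$, that has the following property. Let $k\in\{0,1,2\}$, and let $B$ be any ellipsoid with at least $d-k$ equal axes and $P(B)\ge1-K\epsilon$. Then, for $X\sim P$,
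\[
\|\operatorname{Cov}(\Proj(X))\|\gtrsim\Gamma_k/K.
\]
\textup{(b)} For fixed $k\ge3$, Theorem~\ref{thm:upper} fails for large $d$ if $\Gamma_k$ is replaced by any smaller constant.
\end{theorem}

The threshold has a simple source. After a very wide Gaussian cloud is clipped along $k$ axes, its variance in any other direction is proportional to $\E[k/\chi^2_k]$. This is infinite for $k\le2$ and equals $k/(k-2)$ otherwise. Theorem~\ref{thm:upper} says that no arrangement of outliers is worse.

Discarding the outside points saves one dimension, and the surrounding ball is then unnecessary.

\begin{theorem}\label{thm:trim}
Suppose that Condition~\ref{cond:split} holds and that $P$ has finite second moments. For every $t>0$, there is $U\in\mathcal U_2$ such that $D=\{x:|U^\top(x-c)|<t\}$ satisfies
\[
P(D)\ge1-\epsilon-\frac\kappa{t^2}
\qquad\text{and}\qquad
\int_D(x-c)(x-c)^\top dP\preceq(\kappa+\epsilon t^2)\,I.
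\]
\end{theorem}

These are exactly the bounds for trimming at distance $t$ on the real line. Thus one scatter plot and one circle identify all the outliers that matter. A single column would not do. For $P=\mathcal N(0,s^2I_2)$, $c=0$, $\kappa=0$ and $\epsilon=t=1$, every strip $\{|\ip{u,x}|<1\}$ with $|u|\le1$ retains a second moment $\gtrsim s$ along the strip as $s\to\infty$.

Both upper bounds come from one statement, which also shows that the index has no bad local maxima.

\begin{proposition}\label{prop:index}
Let $w$ be a weight, let $\E|Z|^2<\infty$, and let
\[
\lambda\ge\Lambda:=\sup_{V\in\mathcal U_k}\E\,\phi(|V^\top Z|).
\]
Then every local maximizer $U$ of $J$ on $\mathcal U_k$ satisfies $W(U)\preceq\lambda I$.
\end{proposition}

\begin{remark}[Planks]
For $k=2$, the proof applies unchanged to $Z\in\mathbb C^d$, with the perturbations $u+se^{i\vartheta}v$. Taking $w=\mathbf 1_{[0,1)}$, for which $\phi\le1$, gives $u\in\mathbb C^d$ with
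\[
|u|\le1\qquad\text{and}\qquad\E\big[ZZ^*\mathbf 1\{|\ip{u,Z}|<1\}\big]\preceq I.
\]
Given unit vectors $v_i$, positive $t_i$ with $\sum t_i^2=1$, and $\zeta>1$, let $Z=\zeta v_i/t_i$ with probability $t_i^2$. A single retained atom would violate the inequality, so $|\ip{u,v_i}|\ge t_i/\zeta$ for all $i$. Letting $\zeta\downarrow1$ recovers the theorem of \citet{Ball2001}.
\end{remark}

We now return to estimation. Assume that $|\tilde\mu_0-\mu|\le R_0$, and take $M\ge\max\{1,\log_2(R_0/(b\sqrt\epsilon))\}$.

\begin{theorem}\label{thm:mean}
Suppose that Condition~\ref{cond:stable} holds with $\epsilon\le1/100$. Then Algorithm~\ref{alg} halts almost surely, and
\[
|\tilde\mu_M-\mu|\le25\,\epsilon b.
\]
The expected number of eigenvector computations per iteration is $O\big(d\log(ed)\,(1+1/(\epsilon b^2))^3\big)$.
\end{theorem}

Under \eqref{eq:heavy}, each iteration takes $O(d\log(ed))$ steps on average, and the smallest admissible $\epsilon$ gives
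\[
|\tilde\mu_M-\mu|\lesssim\sqrt\eta+\sqrt{\frac{d+\log(2/\delta)}n}.
\]
This is the minimax rate over populations with covariance at most $I$ \citep{Lugosi2021}. For large Gaussian samples, the error is $O(\eta\sqrt{\log(1/\eta)})$.

\begin{theorem}\label{thm:private}
Let $L=\log(edM/\delta)$, and suppose that
\[
n\ge\frac{C\sqrt M\,dL^3}{\epsilon\sqrt\rho}\quad\text{for version \textup{(E)}},
\qquad
n\ge\frac{C\sqrt M\,d^2L^{3/2}}{\epsilon\sqrt\rho}\quad\text{for version \textup{(G)}}.
\]
Then releasing all the balloons and means is $\rho$-zCDP, and each pinching step of \textup{(E)} is purely private. Suppose also that Condition~\ref{cond:stable} holds with $\epsilon\le1/48^2$ and $\epsilon b^2\ge1$. Then, with probability at least $1-\delta$, every released balloon has $\|S\|\le230\,\epsilon t_m^2$, and $|\tilde\mu_M-\mu|\le120\,\epsilon b$.
\end{theorem}

Combine version (E) with \eqref{eq:heavy} and $M=\lceil\log_2(2+R_0)\rceil$. With probability at least $1-2\delta$,
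\[
|\tilde\mu_M-\mu|\lesssim\sqrt\eta+\sqrt{\frac{d+\log(2/\delta)}n}+\sqrt{\frac{\sqrt M\,dL^3}{n\sqrt\rho}},
\]
provided that the right side is below a small constant. So three axes replace the term $\sqrt{d\eta}$ of \citet{Ramsay2026} by $\sqrt\eta$. For $\rho\le1$, the last term is optimal up to logarithms over populations with bounded covariance \citep[Theorem~1.3]{Narayanan2023}. Note that (E) enforces an operator norm bound using $\widetilde O(d)$ points, although privately estimating a covariance in that norm takes $\widetilde\Omega(d^{3/2})$ points \citep[Theorem~1.2]{Narayanan2023}.

\section{Summary of results and future directions}
A balloon needs exactly three pinched axes to bound the covariance of contaminated data, and trimming needs exactly two directions. The axes can be found by a simple random walk, and they can be published privately.

There are some limitations. Theorem~\ref{thm:lower} concerns the covariance certificate, and does not exclude an accurate but uncertified clipped mean with fewer axes. We assume a known covariance bound, our balloon sizes follow a fixed schedule, and we report no simulations. Finally, we do not know how to carry out step (E) in polynomial time, while the polynomial time step (G) uses $\widetilde O(d^2)$ points. Finding three axes privately in polynomial time from $\widetilde O(d)$ points remains open.

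\appendix
\section{Technical Proofs}\label{app}
\paragraph{Overview of proof strategy:}
Adding $sv\theta^\top$ to $U$ moves each projected point $U^\top Z$ to a uniform point on a small sphere. The average change in $H$ is then governed by its Laplacian, which is the weight. Hence $J$ increases on average whenever $v^\top W(U)v>\lambda$ and $s$ is small (Lemma~\ref{lem:step}). This gives both the existence results and the running time (Lemma~\ref{lem:walk}). Lemma~\ref{lem:iteration} turns a covariance bound into a contraction of the error. For the exponential mechanism, integration by parts replaces the second-order condition (Lemma~\ref{lem:gibbs}).

Throughout, $\psi(r)=\phi(r)/r^2$ is the average of $w(|\cdot|)$ over the ball of radius $r$ in $\re^k$. Therefore $\psi\le1$ and $\psi$ is nonincreasing.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For every $U\in\mathcal U_k$, Markov's inequality bounds the $P_0$-mass outside the balloon by $\kappa(1+\|U\|_F^2)/t^2\le2\kappa/t^2$. This gives the first claim. The second is immediate for $k=0$, since $|\Proj(x)-c|\le t\sqrt d$.

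Let $k\ge1$. Take $Z$ from \eqref{eq:Z} and the \emph{clipping weight} $w(r)=\min\{1,r^{-2}\}$. Then
\[
\sqrt{w(|U^\top Z|)}\,Z=Y\min\{1,\ \sqrt d/|Y|,\ 1/|U^\top Y|\}.
\]
The vector $(\Proj(X)-c)/t$ equals $Y\min\{1,(|Y|^2/d+|U^\top Y|^2)^{-1/2}\}$, which is no larger a multiple of $Y$. Thus
\begin{equation}\label{eq:SW}
S(c,t,U)\preceq t^2\,W(U).
\end{equation}
From \eqref{eq:H}, $\phi(r)=r^2$ for $r\le1$, while for $r\ge1$,
\[
\phi(r)=2r-1\ \ (k=1),\qquad\phi(r)=1+2\log r\ \ (k=2),\qquad\phi(r)=\frac{k-2r^{2-k}}{k-2}\ \ (k\ge3).
\]
So $\phi$ is increasing and $\phi(\sqrt d)\le\Gamma_k$. Use $\phi(r)\le r^2$ under $P_0$, and $|V^\top Z|\le\sqrt d$ under $P_1$, to get
\begin{equation}\label{eq:Lambda}
\Lambda\le\kappa/t^2+\epsilon\Gamma_k.
\end{equation}
Let $\lambda$ be the right side. The continuous function $J$ has a maximizer on the compact set $\mathcal U_k$, and Proposition~\ref{prop:index} with \eqref{eq:SW} finishes the proof.
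\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
Take $k=2$, $w=\mathbf 1_{[0,1)}$ and $Z=(X-c)/t$. Then $\phi(r)=\min\{r^2,1\}$, so $\Lambda\le\kappa/t^2+\epsilon$. Apply Proposition~\ref{prop:index} to a maximizer with $\lambda=\Lambda$, and note that $1-P(D)\le\E\phi(|U^\top Z|)\le\Lambda$.
\end{proof}

\subsection{The effect of one random step}
\begin{lemma}\label{lem:step}
Under the assumptions of Proposition~\ref{prop:index}, the following hold for every $U\in\re^{d\times k}$.

\textup{(a)} $J(\Pi(U))\ge J(U)$.

\textup{(b)} If $|v|=1$, $s>0$, and $\theta$ is uniform on the unit sphere of $\re^k$, then
\[
\E_\theta J(U+sv\theta^\top)-J(U)\ge\frac{s^2}2\Big(\E\big[w\big(|U^\top Z|+s|\ip{v,Z}|\big)\ip{v,Z}^2\big]-\lambda\Big).
\]
\end{lemma}
\begin{proof}
(a) For $\|V\|_F=1$ and $r>0$,
\begin{equation}\label{eq:radial}
\frac{d}{dr}J(rV)=\frac{\E\phi(r|V^\top Z|)-\lambda r^2}r.
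\end{equation}
If $r\ge1$, then $\phi(rx)\le r^2\phi(x)$, because $\psi$ is nonincreasing. The derivative is then at most $r(\Lambda-\lambda)\le0$.

(b) We have $\nabla H(u)=\psi(|u|)u$, and $r\psi'(r)=k(w(r)-\psi(r))$ almost everywhere. Hence $\nabla H$ is Lipschitz, with divergence $k\,w(|u|)$ almost everywhere. By the divergence theorem, for $r>0$,
\[
\frac d{dr}\E_\theta H(u+r\theta)=r\times\big(\text{average of $w(|\cdot|)$ over the ball of radius $r$ about $u$}\big)\ge r\,w(|u|+r).
\]
Integrating, and using the symmetry of $\theta$, gives for all real $h$
\[
\E_\theta H(u+h\theta)-H(u)\ge\tfrac12h^2\,w(|u|+|h|).
\]
Apply this with $u=U^\top Z$ and $h=s\ip{v,Z}$, and use $\E_\theta\|U+sv\theta^\top\|_F^2=\|U\|_F^2+s^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
By Lemma~\ref{lem:step}(a) and the continuity of $\Pi$, the point $U$ is also a local maximizer on $\re^{d\times k}$. So the left side in Lemma~\ref{lem:step}(b) is nonpositive for small $s$. Divide by $s^2/2$ and let $s\downarrow0$. Right-continuity of $w$ and monotone convergence give $v^\top W(U)v\le\lambda$.
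\end{proof}

\begin{lemma}\label{lem:walk}
Take $k=3$, the clipping weight, $|Z|\le\sqrt d$, a positive $\lambda\ge\Lambda$, and $0<\gamma\le1$. Starting from any $U_0\in\mathcal U_3$, let
\[
U_{j+1}=\Pi\big(U_j+\gamma v_j\theta_j^\top/(4\sqrt d)\big),
\]
where the unit vector $v_j$ may depend on the past, and $\theta_j$ is then drawn uniformly and independently. Let $\sigma$ be the first $j$ with $v_j^\top W(U_j)v_j\le(1+\gamma)\lambda$. Then
\[
\E\sigma\le T_0:=128\,d\log(ed)/\gamma^3,
\]
and $\Pr(\sigma>2q\lceil T_0\rceil)\le2^{-q}$ for every integer $q\ge1$.
\end{lemma}
\begin{proof}
The clipping weight satisfies $w(r+h)\ge w(r)/(1+h)^2$ for $h\ge0$. Also $(1+\gamma/4)^3\le1+\gamma$. By Lemma~\ref{lem:step}, each step before time $\sigma$ increases $J$ in conditional expectation by at least
\[
\frac{\gamma^2}{32d}\Big(\frac{(1+\gamma)\lambda}{(1+\gamma/4)^2}-\lambda\Big)\ge\frac{\lambda\gamma^3}{128d}.
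\]
Since $\phi$ is increasing, $H(u)\le\phi(|u|)(\frac12+\log\max\{1,|u|\})$. Hence $-\lambda/2\le J\le\lambda(1+\log d)/2$ on $\mathcal U_3$, an interval of length at most $\lambda\log(ed)$. Optional stopping bounds $\E\sigma$. For the tail, apply Markov's inequality conditionally on successive blocks of $2\lceil T_0\rceil$ steps.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Put $q=8K\epsilon\le1/4$ and $s^2=1/q$. Let $\nu=(1-q)\delta_0+q\,\mathcal N(0,s^2I)$. Let $Q$ be the law of $s\sqrt d\,g$, where $g$ is standard normal on a fixed three-dimensional subspace. Write $B=\{x:N(x-c)\le1\}$ with $N(y)^2=y^\top Ay$.

We first show that $B$ cannot be small. Since $P(\{0\})\ge1/2$, we have $0\in B$, that is, $N(c)\le1$. The law $\mathcal N(0,s^2I)$ puts mass at most $K\epsilon/((1-\epsilon)q)\le1/4$ outside $B$. So $\Pr(s^2\xi^\top A\xi>4)\le1/4$ for $\xi\sim\mathcal N(0,I)$. On the other hand, $\E(\xi^\top A\xi)^2\le3(\tr A)^2$, and the Paley--Zygmund inequality gives $\Pr(\xi^\top A\xi>\tr A/10)\ge0.27$. Therefore $s^2\tr A\le40$.

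The repeated eigenvalue of $s^2A$ is then at most $40/(d-2)\le80/d$, and the other $k$ are at most $40$. Hence $s^2A\preceq(80/d)I+40F$ for an orthogonal projection $F$ of rank $k$. Choose orthonormal coordinates in the three-dimensional subspace so that $|Fg|^2\le\sum_{j\le k}g_j^2$. For $X=s\sqrt d\,g$, this yields
\[
N(X)^2\le80|g|^2+40d\sum_{j\le k}g_j^2.
\]

Let $v$ be the third coordinate vector, with its sign chosen so that $\ip{v,c}\ge0$, and let $f(x)=\ip{v,\Proj(x)}$. We have $\Proj(x)=(1-\omega)c+\omega x$ with $1/(1+N(x))\le\omega\le1$. On the event $\{|g_1|\le1,\ |g_2|\le1,\ 1\le g_3\le2\}$, it follows that $f(X)\ge s\sqrt d/(1+N(X))$. Thus
\[
\E_Qf^2\gtrsim s^2\int_{[-1,1]^2}\frac{d}{1+d\sum_{j\le k}g_j^2}\,\mathrm dg_1\,\mathrm dg_2\gtrsim s^2\,\Gamma_k.
\]
Finally, $f(0)=0$, so the Cauchy--Schwarz inequality gives $(\E_Pf)^2\le\frac12\E_Pf^2$. Hence $\operatorname{Var}_Pf\ge\frac\epsilon2\E_Qf^2\gtrsim\Gamma_k/K$.

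(b) Take $c=0$, $P_0=(1-\epsilon)\delta_0$ and $\kappa=0$. Let $P_1$ be $\epsilon$ times the law of $td^{1/4}g$, where $g$ is standard normal on a subspace of dimension $k+1$. Given $U\in\mathcal U_k$, choose orthonormal coordinates in which $|U^\top g|^2=\sum_{j\le k}a_jg_j^2$, with $a_j\ge0$ and $\sum a_j\le1$. Testing in the last coordinate gives
\[
\|S(0,t,U)\|\ge\epsilon t^2\,\E\frac{g_{k+1}^2}{d^{-1/2}+|g|^2/d+\sum_{j\le k}a_jg_j^2}.
\]
The expectation is convex, symmetric and nonincreasing in $(a_1,\dots,a_k)$, so it is smallest when all $a_j=1/k$. As $d\to\infty$, that value increases to $\E[k/\chi_k^2]=k/(k-2)$.
\end{proof}

\subsection{The error after one iteration}
\begin{lemma}\label{lem:iteration}
Suppose that Condition~\ref{cond:stable} holds, $\epsilon\le1/16$, $t\ge5b$ and $|c-\mu|\le\sqrt\epsilon\,t$.

\textup{(a)} The empirical measure satisfies Condition~\ref{cond:split} with $\kappa=1+2\epsilon t^2$.

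\textup{(b)} If $U\in\mathcal U_k$ and $\|S(c,t,U)\|\le1+K\epsilon t^2$ with $K\ge0$, then the clipped mean is within $(1+\sqrt{2K+2})\,\epsilon t$ of $\mu$.
\end{lemma}
\begin{proof}
Let $G'$ be as in Condition~\ref{cond:stable} and let $|v|=1$. Expanding the square about $\mu$, and using $\epsilon b^2+2\epsilon b|c-\mu|\le\epsilon t^2$, gives
\begin{equation}\label{eq:twosided}
1-\epsilon t^2\le\frac1n\sum_{i\in G'}\ip{v,x_i-c}^2\le1+2\epsilon t^2.
\end{equation}
Taking $G'=G$ proves (a).

For (b), let $N(y)^2=y^\top Ay$ define the balloon. Then $\tr A\le2/t^2$, and $N(c-\mu)\le\sqrt{2\epsilon}\le1/2$. Suppose that a set $O\subseteq G$ of $\lceil\epsilon n\rceil\le2\epsilon n$ points lies outside the balloon. Applying Condition~\ref{cond:stable} to $G$ and to $G\setminus O$ gives $n^{-1}\sum_{i\in O}(x_i-\mu)(x_i-\mu)^\top\preceq2\epsilon b^2I$. Hence
\[
\frac\epsilon4\le\frac1n\sum_{i\in O}N(x_i-\mu)^2\le2\epsilon b^2\tr A\le\frac{4\epsilon}{25},
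\]
a contradiction. So the set $G'$ of points of $G$ inside the balloon has size at least $(1-2\epsilon)n$.

Clipping fixes the points of $G'$. By \eqref{eq:twosided}, the other points therefore satisfy
\[
\frac1n\sum_{i\notin G'}\ip{v,\Proj(x_i)-c}^2\le(K+1)\epsilon t^2
\]
for every unit vector $v$. Now write the error as
\[
\frac1n\sum_{i\in G'}(x_i-\mu)+\frac{n-|G'|}n(c-\mu)+\frac1n\sum_{i\notin G'}(\Proj(x_i)-c).
\]
The first two terms have norms at most $\epsilon t/5$ and $\epsilon t/2$. By the Cauchy--Schwarz inequality, the third has norm at most $\sqrt{2\epsilon\cdot(K+1)\epsilon t^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We show by induction that $|\tilde\mu_{m-1}-\mu|\le\sqrt\epsilon\,t_m$. For $m=1$, this follows from the choice of $M$. Assume it for some $m$, and write $t=t_m$.

Lemma~\ref{lem:iteration}(a) and \eqref{eq:Lambda} give $\Lambda\le\lambda:=t^{-2}+5\epsilon$. The algorithm uses $\gamma=\epsilon/\lambda$, so its threshold equals $(1+\gamma)\lambda t^2$. By \eqref{eq:SW}, $v^\top W(U)v>(1+\gamma)\lambda$ whenever the loop continues. Lemma~\ref{lem:walk} then gives the running time, since $1/\gamma=5+1/(\epsilon t^2)$.

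On exit, Lemma~\ref{lem:iteration}(b) with $K=6$ gives $|\tilde\mu_m-\mu|\le5\epsilon t_m\le\sqrt\epsilon\,t_m/2$. This completes the induction, and the last error is at most $5\epsilon t_M=25\epsilon b$.
\end{proof}

\subsection{Stability of heavy-tailed samples}
Statements of the following kind are standard \citep{DKP2020}. Proposition~\ref{prop:index} gives a short proof with no logarithmic factor in $d$.

\begin{lemma}\label{lem:sample}
Under \eqref{eq:heavy}, an $\eta$-contaminated sample from a population with mean $\mu$ and covariance at most $I$ satisfies Condition~\ref{cond:stable} with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\xi_i$ be the centered clean points, and put $t^2=n/(d+\log(2/\delta))$. Suppose that $f$ is $\ell$-Lipschitz with $f(0)=0$, and that $\E f(\ip{v,\xi_1})^2\le s^2$ for all $|v|\le1$. Symmetrization, contraction and Bousquet's inequality \citep[Chapters 11 and 12]{BLM2013} give, with probability at least $1-\delta/2$,
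\[
\sup_{|v|\le1}\Big|\frac1n\sum_if(\ip{v,\xi_i})-\E f(\ip{v,\xi_1})\Big|\lesssim\frac{\ell+s}t+\frac{\sup|f|}{t^2}.
\]
Apply this to $\min\{x^2,t^2\}$, with $\ell=2t$ and $s=t$. Apply it also to $h(x)=\max\{-t,\min\{x,t\}\}$, with $\ell=s=1$. Since $|h(x)-x|\le x^2/t$, we obtain for all $|v|\le1$
\[
\frac1n\sum_i\min\{\ip{v,\xi_i}^2,t^2\}\lesssim1,
\qquad
\Big|\frac1n\sum_ih(\ip{v,\xi_i})\Big|\lesssim\frac1t.
\]

Now let $Z$ be uniform on the points $\xi_i/t$, with $k=2$ and $w=\mathbf 1_{[0,1)}$. The first bound, applied to each column of $V$, gives $\Lambda\lesssim t^{-2}$. As in the proof of Theorem~\ref{thm:trim}, there is a set $G_0$ that omits $O(n/t^2)$ indices and has $\|n^{-1}\sum_{G_0}\xi_i\xi_i^\top\|\lesssim1$. The second bound then gives, for unit $v$,
\[
\Big|\frac1n\sum_{G_0}\ip{v,\xi_i}\Big|\lesssim\frac1t+t\,\frac{n-|G_0|}n+\frac1{tn}\sum_{G_0}\ip{v,\xi_i}^2\lesssim\frac1t.
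\]
Let $G$ consist of the uncorrupted indices of $G_0$, so that $|G|\ge(1-\epsilon)n$. Any admissible $G'$ omits at most $3\epsilon n$ indices of $G_0$. By the Cauchy--Schwarz inequality, $|n^{-1}\sum_{G'}\xi_i|\lesssim1/t+\sqrt\epsilon\lesssim\sqrt\epsilon$. Its second moment matrix is within $O(1)$ of $I$. Both requirements hold with $b=C\epsilon^{-1/2}$.
\end{proof}

\subsection{Private pinching}
\begin{lemma}\label{lem:gibbs}
Suppose that the empirical measure satisfies Condition~\ref{cond:split} with $\kappa\le3\epsilon t^2$. With probability at least $1-\alpha$, the draw in step \textup{(E)} satisfies $U\in\mathcal U_3$ and $\|S(c,t,U)\|\le230\,\epsilon t^2$.
\end{lemma}
\begin{proof}
For the weight in (E), $\int_0^\infty s^2w(s)\,ds\le2\sqrt d$. Hence $\phi(r)\le\min\{r^2,3,6\sqrt d/r\}$, and
\begin{equation}\label{eq:Hbound}
0\le H\le\tfrac12+3\log(2\sqrt d)+3\le6\log(ed).
\end{equation}
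In particular, the law $\pi\propto e^{\beta J}$ has Gaussian tails. Since $w$ is continuous, $J$ is twice continuously differentiable, with bounded Hessian.

\emph{Bounding $U$.} Fix $V$ with $\|V\|_F=1$. We have $\E\phi(r|V^\top Z|)\le3\epsilon r^2+3\epsilon$ and $d\le\beta\epsilon$. By \eqref{eq:radial}, the radial density $r^{3d-1}e^{\beta J(rV)}$ has logarithmic derivative at most $\beta\epsilon(6/r-48r)$. This is at most $-12\beta\epsilon$ for $r\ge1/2$. Comparing the density at $r+1/2$ with that at $r$ gives
\[
\pi(\|U\|_F>1)\le e^{-6\beta\epsilon}\le\alpha/2.
\]

\emph{An averaged second-order condition.} Let $\xi$ be a smooth, bounded vector field on $\re^{3d}$ with bounded derivatives, and put $\mathcal D\xi=\operatorname{div}\xi+\beta\ip{\nabla J,\xi}$. Two integrations by parts give Bochner's identity
\[
\E_\pi(\mathcal D\xi)^2=-\E_\pi\ip{\xi,\nabla\mathcal D\xi}=-\beta\,\E_\pi\nabla^2J[\xi,\xi]+\E_\pi\sum_{q,q'}\partial_q\xi_{q'}\,\partial_{q'}\xi_q.
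\]
Therefore $\beta\,\E_\pi\nabla^2J[\xi,\xi]\le\E_\pi\sum_q|\partial_q\xi|^2$. By mollification, this inequality also holds for bounded Lipschitz fields.

Because $\Delta H=3w$, we have $\sum_{j=1}^3\nabla^2J[ve_j^\top,ve_j^\top]=3v^\top(W-\lambda I)v$ for all $v\in\re^d$. Apply the inequality to the fields $\xi(U)=W(U)^pe_ae_j^\top$, and sum over $a\le d$ and $j\le3$. This gives
\begin{equation}\label{eq:bochner}
\beta\,\E_\pi\tr(W^{2p+1}-\lambda W^{2p})\le\E_\pi\sum_q\|\partial_qW^p\|_F^2.
\end{equation}

\emph{Bounding the derivatives.} We use trace moments, as is usual in matrix concentration \citep{HuangTropp2021}. Let $z_1,\dots,z_n$ be the values of $Z$, and let $w_i=w(|U^\top z_i|)$. The function $\log w$ is $4$-Lipschitz, so $\sum_q(\partial_q\log w_i)^2\le16|z_i|^2\le16d$ almost everywhere. For any scalars $a_i$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac1n\sum_iw_ia_iz_i\Big|^2\le\|W\|\,\frac1n\sum_iw_ia_i^2.
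\]
Taking $a_i=\ip{z_i,v}\,\partial_q\log w_i$ and summing over $q$, we get
\[
\sum_q|(\partial_qW)v|^2\le16d\,\|W\|\,v^\top Wv.
\]
Let $W$ have eigenvalues $m_a$ and orthonormal eigenvectors $v_a$. In this basis, the $(a,a')$ entry of $\partial_qW^p$ is that of $\partial_qW$ times $\sum_{i=0}^{p-1}m_a^im_{a'}^{p-1-i}$. The square of this factor is at most $p^2(m_a^{2p-2}+m_{a'}^{2p-2})$. Hence
\[
\sum_q\|\partial_qW^p\|_F^2\le2p^2\sum_am_a^{2p-2}\sum_q|(\partial_qW)v_a|^2\le32p^2d\,\|W\|\tr W^{2p-1}\le64p^2d\,\tr W^{2p}.
\]
The last step uses H\"older's inequality and $d^{1/(2p)}\le2$.

\emph{Conclusion.} Since $\lambda=51\epsilon$ and $\beta=p^2d/\epsilon$, inequality \eqref{eq:bochner} becomes
\[
\E_\pi\tr W^{2p+1}\le115\epsilon\,\E_\pi\tr W^{2p}\le115\epsilon\,d^{1/(2p+1)}\big(\E_\pi\tr W^{2p+1}\big)^{2p/(2p+1)}.
\]
So $\E_\pi\tr W^{2p+1}\le d(115\epsilon)^{2p+1}$, and Markov's inequality gives $\pi(\|W\|>230\epsilon)\le d\,2^{-2p-1}\le\alpha/2$. For $U\in\mathcal U_3$ we have $|U^\top z_i|\le\sqrt d$, and on this range $w$ equals the clipping weight. Thus \eqref{eq:SW} applies.
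\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
\emph{Privacy.} The bound \eqref{eq:Hbound} does not depend on the data. It shows that step (E) is purely private with parameter $12\beta\log(ed)/n$. This is at most $\sqrt{\rho/M}$ by the assumption on $n$, so the step is $\rho/(2M)$-zCDP. In (G), the upper triangle of $S$ has sensitivity at most $2dt^2/n$, and the noise is calibrated to this. Composition over the $2M$ steps gives $\rho$-zCDP.

\emph{Accuracy.} Assume inductively that $|c-\mu|\le\sqrt\epsilon\,t$, where $t=t_m$. Since $\epsilon t^2\ge1$, Lemma~\ref{lem:iteration}(a) gives $\kappa\le3\epsilon t^2$. For (E), Lemma~\ref{lem:gibbs} gives $\|S\|\le230\epsilon t^2$ with probability at least $1-\alpha$.

For (G), \eqref{eq:Lambda} gives $\Lambda\le\lambda:=6\epsilon$. By the standard bound on Gaussian matrices, with probability at least $1-\alpha$ all $T$ noise matrices have operator norm
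\[
\lesssim\frac{dt^2}n\sqrt{\frac{MT}\rho}\,\sqrt{d+\log(T/\alpha)},
\]
which is at most $\epsilon t^2$ by the assumption on $n$. On this event, a pass that does not stop has $v^\top W(U)v>12\epsilon=2\lambda$. So the walk stops no later than the time $\sigma$ of Lemma~\ref{lem:walk}, and $\Pr(\sigma\ge T)\le2^{-p}\le\alpha$. At stopping, $\|S\|\le14\epsilon t^2$.

In both versions, with probability at least $1-\alpha$, the noise added to the mean has norm
\[
\lesssim\frac{t\sqrt d}n\sqrt{\frac M\rho}\,\sqrt{d+\log(1/\alpha)},
\]
which is at most $\epsilon t$. Lemma~\ref{lem:iteration}(b) with $K=230$ then gives $|\tilde\mu_m-\mu|\le24\epsilon t_m\le\sqrt\epsilon\,t_m/2$, which continues the induction. Each iteration fails with conditional probability at most $3\alpha=\delta/M$, and the last error is at most $24\epsilon t_M=120\epsilon b$.
\end{proof}

\end{document}
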